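# THE DISTANCE TO NONUNIQUENESS AND THE STABILITY OF THE CENTRAL TRAJECTORY OF A SEMIDEFINITE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal N(d)$ be the reciprocal of the relative distance from the data $d=(A,b,C)$ of a semidefinite program of order $n$ to the instances that fail to have exactly one primal-dual solution. We prove that when $\mathcal N(d)$ is finite, the central trajectory is locally Lipschitz in all of the data, uniformly as the barrier parameter decreases to zero. The constant is polynomial in $\mathcal N(d)$ and $n$, and strict complementarity is not assumed. For optimal solutions the constant is $O(\mathcal C(d)^8\mathcal N(d)^3)$ in every dimension, where $\mathcal C(d)\le\mathcal N(d)$ is Renegar's condition number, and the exponent 3 cannot be lowered.

We then consider programs with Gaussian constraints whose trajectory passes through a multiple of the identity, the number of constraints being a fixed proper fraction of $n(n+1)/2$. We show that $\mathcal N(d)$ stays bounded as $n\to\infty$, with overwhelming probability. This is impossible for linear programs of growing size. Consequently, a standard first-order method finds the optimal solution of such a program to within $\epsilon$ in $O(\log(1/\epsilon))$ iterations, independently of $n$.

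**Key words.** semidefinite programming, central trajectory, condition numbers, perturbation theory, nondegeneracy, average-case complexity

**AMS subject classifications.** 90C22, 90C31, 90C51, 60B20

## 1. Introduction.

This paper concerns the semidefinite program $P(d):\min\{C\bullet X: AX=b,\ X\succeq0\}$ and its dual $D(d):\max\{b^Ty: A^T[y]+S=C,\ S\succeq0\}$. The matrices are symmetric of order $n$, there are $m$ equations, and $d=(A,b,C)$ is the data. The central trajectory consists of the feasible triples with $XS=\mu I$ for $\mu>0$. We ask which geometric property of $d$ controls the sensitivity of this trajectory all the way to the optimal solution, and how large that sensitivity typically is.

Renegar's condition number $\mathcal C(d)$ measures the proximity of $d$ to infeasibility. Nunez and Freund [16] used it to bound the change in the trajectory under a perturbation of $A$, $b$, and $C$. Their bound grows like $\mu^{-2}$, so it gives no information at the optimal solution. Some growth is unavoidable, because optimal solutions can jump at instances that are far from infeasible. We therefore enlarge the ill-posed set to include instances with more than one solution, and call the resulting condition number $\mathcal N(d)$. Its definition refers only to existence and uniqueness.

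Theorem 3.1 shows that this is enough. The trajectory is Lipschitz in $(d,\sqrt\mu)$ down to $\mu=0$, with a constant polynomial in $\mathcal N(d)$ and $n$. For small $\mu$, and in particular for optimal solutions, the constant is free of the dimensions. It is then cubic in $\mathcal N(d)$ when $\mathcal C(d)$ is bounded. Theorem 3.2 shows that the ill-posed set cannot be made smaller and that the cube is attained.

Theorem 3.3 treats a random model with Gaussian constraints and $m$ proportional to $n^2$. In this model $\mathcal N(d)=O(1)$, except with probability $e^{-\Omega(n^2)}$. The phenomenon has no counterpart in linear programming (LP), where the analogous condition number must grow with the number of variables. Theorem 3.4 converts a bound on $\mathcal N(d)$ into a global linear rate for a first-order method. Together they show that these random programs are solved to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ passes over the data.

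There are two main difficulties. The first is to turn a sensitive direction at a central point into a nearby instance with a segment of solutions. Simply discarding small eigenvalues loses factors of $n$, and Proposition 4.1 avoids this loss. The second is that a bound on $\mathcal N(d)$ concerns every instance in a ball of constant radius about $d$. For random $d$ we show that the optimal ranks stay well inside their admissible range throughout such a ball. We then show that nonuniqueness at those ranks requires on the order of $n^2$ coincidences.

**Literature review.** The distance to ill-posedness comes from Renegar [17], and [16] is our starting point. Sturm and Zhang [19] analyze derivatives of central solutions with respect to $b$. Nayakkankuppam and Overton [15] and Ding and Udell [10] bound changes in optimal solutions by quantities read off the solution. These three papers rely on strict complementarity. Without regularity assumptions, the trajectory may approach its limit with an exponentially small Hölder exponent; see Basu and Mohammad-Nezhad [5].

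The closest qualitative result is due to Chan and Sun [7]. They prove that the optimality conditions are strongly regular exactly when the primal and dual nondegeneracy conditions of [1] hold. These are the instances with $\mathcal N(d)<\infty$, so the existence of some local Lipschitz constant for their optimal solutions is known. Our contribution is to bound that constant by a fixed power of the inverse distance to degeneracy, uniformly along the trajectory.

For LP, Cheung and Cucker [8] study a related condition number, based on the distance to a change of optimal basis. The radius theorem of Dontchev, Lewis, and Rockafellar [11] equates a modulus of regularity with the reciprocal of a distance, but it allows arbitrary linear perturbations of the optimality conditions. Here only $A$, $b$, and $C$ may change.

Our random model is the semidefinite analogue of one of Todd's models for LP [22]. Amelunxen and Bürgisser analyze a feasibility condition number of random conic programs [3] and the distribution of the optimal rank for fully Gaussian data [2]. A smoothed analysis of exact semidefinite feasibility appears in [24]. For first-order methods, Xiong [23] obtains iteration bounds polynomial in the dimensions for random LPs. Kang, Jiang, and Yang [14] prove local linear convergence for strictly complementary semidefinite programs. We know of no earlier dimension-free bound on the sensitivity of solutions of random semidefinite programs.

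## 2. Notation, definitions, and preliminaries.

### 2.1. Space of symmetric matrices.

The space $\mathcal S_n$ of symmetric matrices has dimension $\bar n:=n(n+1)/2$ and inner product $U\bullet V:=\operatorname{trace}(UV)$. Unsubscripted norms are Euclidean for vectors, Frobenius for matrices, and induced for operators $A:\mathcal S_n\to\Re^m$. The trace and spectral norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

We write $Z=Z_+-Z_-$, where $Z_\pm\succeq0$ and $Z_+Z_-=0$. The following property of this decomposition is standard. If $U,V\succeq0$ and $E:=U-(U-V)_+=V-(U-V)_-$, then

$$\|E\|^2\le U\bullet V,\qquad \|(U-V)_+\|\le\|U\|.\tag{1}$$

Indeed, multiplying the two expressions for $E$ gives $\|E\|^2=U\bullet V-U\bullet(U-V)_--V\bullet(U-V)_+$. Also, $\|(U-V)_+\|^2=(U-V)_+\bullet(U-V)\le(U-V)_+\bullet U$.

### 2.2. Data instance space.

Instances are normed by $\|d\|:=\max\{\|A\|,\|b\|,\|C\|\}$, and $B(d,r)$ is the open ball of radius $r$ about $d$. For $\mu\ge0$ consider the system

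$$AX=b,\qquad A^T[y]+S=C,\qquad XS=\mu I,\qquad X,S\succeq0.\tag{2}$$

A *solution of $d$* is a triple satisfying (2) with $\mu=0$. Whenever exactly one triple satisfies (2), we write $z(d,\mu):=(X,y)$, with $\|(X,y)\|^2:=\|X\|^2+\|y\|^2$. Note that $z(\lambda d,\lambda\mu)=z(d,\mu)$ for $\lambda>0$.

Let $\mathcal F$ be the set of instances for which both programs are feasible. Its interior consists of the instances for which $A$ is onto and both programs are strictly feasible. For $d\in\operatorname{Int}(\mathcal F)$, let $\rho(d)$ be the distance from $d$ to the complement of $\mathcal F$, and let $\mathcal C(d):=\|d\|/\rho(d)\ge1$. The map $z$ is well defined and smooth on $\operatorname{Int}(\mathcal F)\times(0,\infty)$.

The next statement combines Theorem 3.1 and Proposition 5.2 of [16], whose proofs are valid for every $m\le\bar n$.

**PROPOSITION 2.1** ([16]). *Let $d\in\operatorname{Int}(\mathcal F)$, $\mu>0$, and $(X,y)=z(d,\mu)$. Then*

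$$\max\{\|X\|,\|y\|\}\le\mathcal C(d)^2+\frac{n\mu}{\rho(d)}.$$

*Moreover, $\|A^T[w]\|\ge\rho(d)\|w\|$ for all $w\in\Re^m$.*

Thus the trajectory has limit points as $\mu\downarrow0$. Each is a solution of $d$ with $\|X\|,\|y\|\le\mathcal C(d)^2$ and $\|S\|\le2\|d\|\mathcal C(d)^2$.

### 2.3. Distance to nonuniqueness.

Let $\mathcal U$ be the set of instances having exactly one solution. Define

$$\delta(d):=\inf\{\|\Delta d\|:d+\Delta d\notin\mathcal U\},\qquad \mathcal N(d):=\frac{\|d\|}{\delta(d)},$$

with $\mathcal N(d):=\infty$ if $\delta(d)=0$. Suppose that $\delta(d)>0$. Since $\mathcal U\subset\mathcal F$, we have $d\in\operatorname{Int}(\mathcal F)$ and $\mathcal N(d)\ge\mathcal C(d)$. Furthermore, $z(d,\mu)\to z(d,0)$ as $\mu\downarrow0$.

The following certificates give upper bounds on $\delta(d)$.

**PROPOSITION 2.2.** *Let $X,S\succeq0$ satisfy $XS=0$, let $y\in\Re^m$, and let $R\ge\max\{1,\|X\|,\|y\|\}$. Assume that $\|AX-b\|\le\epsilon$ and $\|A^T[y]+S-C\|\le\epsilon$, and that one of the following holds:*

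1. *Some nonzero $H\in\mathcal S_n$ satisfies $HS=0$ and $\|AH\|\le\theta\|H\|$.*
2. *Some $G\in\mathcal S_n$ and $w\neq0$ satisfy $GX=0$ and $\|A^T[w]+G\|\le\theta\|w\|$.*

*Then $\delta(d)\le\epsilon+\theta R$.*

*Proof.* In case 1, a rank-one change of norm at most $\theta$ turns $A$ into an operator $A'$ with $A'H=0$. Let $\Pi$ be the orthogonal projector onto $\ker S$, so that $H=\Pi H\Pi$. For $t>0$, put $b':=A'(X+t\Pi)$ and $C':=A'^T[y]+S$. Then $(X+t\Pi+uH,y,S)$ is a solution of $d':=(A',b',C')$ for all small $|u|$. Hence $d'\notin\mathcal U$, while $\|d'-d\|\le\epsilon+\theta R+O(t)$. Let $t\downarrow0$.

In case 2, choose $A'$ within distance $\theta$ of $A$ with $A'^T[w]=-G$. Let $\Pi$ project onto $\ker X$, and put $b':=A'X$ and $C':=A'^T[y]+S+t\Pi$. The triples $(X,y+uw,S+t\Pi+uG)$ are solutions for small $|u|$, and we conclude in the same way. ∎

**PROPOSITION 2.3.** *Let $d\in\operatorname{Int}(\mathcal F)\setminus\mathcal U$, and let $(X,y,S)$ be any solution of $d$. Then there is a matrix $H$ of unit norm with $AH=0$ and $HS=0$, or a matrix $G$ of unit norm in the range of $A^T$ with $GX=0$.*

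*Proof.* Let $(X',y',S')$ be another solution. We have $0=(X'-X)\bullet(S'-S)=-X'\bullet S-X\bullet S'$, so $X'S=S'X=0$. Since $A^T$ is injective, one of $X'-X$ and $S'-S$ is nonzero. Normalize it. ∎

By these propositions and compactness, an instance $d\in\operatorname{Int}(\mathcal F)$ has $\delta(d)>0$ exactly when none of its solutions admits such an $H$ or $G$. This is primal and dual nondegeneracy, which holds generically [1].

## 3. Statement of main results.

In this section and the next, $c$ denotes a positive absolute constant whose value may change between occurrences. The first theorem allows simultaneous changes in the data and in the barrier parameter.

**THEOREM 3.1.** *Let $\delta(d)>0$, $\|\Delta d\|\le\delta(d)/3$, and $\mu,\bar\mu\in[0,\|d\|/n]$. Then*

$$\|z(d+\Delta d,\bar\mu)-z(d,\mu)\|\le c\,\Lambda\,\frac{\|\Delta d\|}{\|d\|}+c\sqrt{\frac{\Lambda}{\|d\|}}\;\bigl|\sqrt{n\bar\mu}-\sqrt{n\mu}\bigr|,\tag{3}$$

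*where $\Lambda=\mathcal C(d)^8\mathcal N(d)^2\max\{\mathcal N(d),n\}$. If $\mu,\bar\mu\le\|d\|/(48n\mathcal N(d)^2)$, then (3) holds with $\Lambda=\mathcal C(d)^8\mathcal N(d)^3$. In particular,*

$$\|z(d+\Delta d,0)-z(d,0)\|\le c\,\mathcal C(d)^8\mathcal N(d)^3\,\frac{\|\Delta d\|}{\|d\|}.\tag{4}$$

Because $S=C-A^T[y]$, the change in $S$, divided by $\|d\|$, obeys the same bounds. We have not optimized the exponent of $\mathcal C(d)$ or the term involving $n$. The choice of $\mathcal U$ and the exponent of $\mathcal N(d)$, however, cannot be improved.

**THEOREM 3.2.** (i) *If $d\in\operatorname{Int}(\mathcal F)\setminus\mathcal U$ and $\mu_0>0$, then the maps $z(\cdot,\mu)$, $0<\mu\le\mu_0$, are not equicontinuous at $d$.*

(ii) *There is a family of instances with $n=3$ and $m=4$ on which $\mathcal C(d)$ is bounded and $\mathcal N(d)$ is finite and unbounded. For each of them, a perturbation of norm at most $c\|d\|/\mathcal N(d)^3$ moves the optimal $X$ by at least $1/5$.*

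Hence $B(d,\delta(d))$ is the largest open ball about $d$ in $\operatorname{Int}(\mathcal F)$ on which the trajectory depends continuously on the data, uniformly for small $\mu$.

We turn to random instances. Let $J:=I/\sqrt n$. Let $A_1,\dots,A_m$ be independent random elements of $\mathcal S_n$ whose coordinates in an orthonormal basis are independent $N(0,1/\bar n)$ variables. Put

$$AX:=(A_1\bullet X,\dots,A_m\bullet X)^T,\qquad b:=AJ,\qquad C:=J.\tag{5}$$

The trajectory passes through $(J,0,J)$ at $\mu=1/n$, and $\ker A$ is uniformly distributed among subspaces of codimension $m$.

**THEOREM 3.3.** *Let $0<\gamma<1$, and let $n\to\infty$ with $m/\bar n\to\gamma$. There is a constant $c_\gamma$, depending only on $\gamma$, such that for all large $n$ the instance (5) has the following properties with probability at least $1-e^{-n^2/c_\gamma}$.*

(i) *$1\le\|d\|\le3$ and $\mathcal N(d)\le c_\gamma$.*

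(ii) *For all $\|\Delta d\|\le1/c_\gamma$ and all $\mu,\bar\mu\in[0,1/n]$,*

$$\|z(d+\Delta d,\bar\mu)-z(d,\mu)\|\le c_\gamma\bigl(\|\Delta d\|+|\sqrt{n\bar\mu}-\sqrt{n\mu}|\bigr).$$

The perturbation in (ii) may be chosen after $d$ is known.

Such a theorem has to do without strict complementarity. To see this, let $\|d\|=1$ and $\delta(d)>0$. At the solution, the least eigenvalue of $X+S$ is at most $3\mathcal C(d)^2/\sqrt n$. Setting it to zero changes $b$ or $C$ by at most that amount. For large $n$, the ball in Theorem 3.3 therefore contains instances whose only solution is not strictly complementary.

The same observation shows that LP behaves differently. Restrict all matrices to be diagonal; the proofs of Propositions 2.1 and 2.2 are unaffected. After the change just described, the supports of $X$ and $S$ have total size less than $n$. So either $S$ has more than $m$ zero diagonal entries, or $X$ has fewer than $m$ nonzero ones. Proposition 2.2 then applies with $\theta=0$. Every LP with $n$ variables thus satisfies $\mathcal N(d)^3\ge\mathcal N(d)\mathcal C(d)^2\ge\sqrt n/3$.

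The last theorem concerns the primal-dual method of Chambolle and Pock [6]. Starting from $z^0=(X^0,y^0)=0$, it computes

$$X^{k+1}=\Bigl(X^k-\tfrac12(C-A^T[y^k])\Bigr)_+,\qquad y^{k+1}=y^k+\tfrac12\bigl(b-A(2X^{k+1}-X^k)\bigr).\tag{6}$$

**THEOREM 3.4.** *Let $\delta(d)>0$, with $d$ scaled so that $1/3\le\|d\|\le1$, and let $0<\epsilon\le1/2$. Then $\|z^k-z(d,0)\|\le\epsilon$ for all*

$$k\ge c\,\mathcal C(d)^{16}\mathcal N(d)^6\ln\bigl(3\mathcal C(d)^2/\epsilon\bigr).$$

**COROLLARY 3.1.** *On the event of Theorem 3.3, the method (6) applied to $d/3$ comes within $\epsilon$ of the optimal solution in $O(\ln(1/\epsilon))$ iterations, for every $0<\epsilon\le1/2$. The implied constant depends only on $\gamma$.*

An iteration requires one application each of $A$ and $A^T$, and one eigendecomposition of order $n$. The input has $\Theta(n^4)$ entries, so the applications of $A$ and $A^T$ dominate, and the work per correct digit is linear in the input size.

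Theorems 3.1, 3.2, and 3.4 are proved in section 4, and Theorem 3.3 in section 5.

## 4. Proof of bounds on changes in solutions.

We first show that a direction that is short in the barrier metric lies close to a face that is complementary to a nearby dual matrix.

**PROPOSITION 4.1.** *Let $X,S\succ0$ satisfy $XS=\mu I$. Let $H\in\mathcal S_n$, $\omega:=S\bullet(HX^{-1}H)$, and $\tau>0$. There are $X_1,S_1\succeq0$ and $H_1\in\mathcal S_n$ such that $X_1S_1=H_1S_1=0$, $\|X_1\|\le\|X\|$, $\|S_1\|\le\|S\|$, and*

$$\max\{\|X-X_1\|,\|S-S_1\|\}\le\sqrt{n\mu}+\tau,\qquad\|H-H_1\|^2\le\frac{2\|X\|\,\omega}{\tau}.$$

*Proof.* Put $X_1:=(X-S)_+$ and $S_0:=(S-X)_+$. By (1), these matrices are within $\sqrt{n\mu}$ of $X$ and $S$, respectively, and have no larger norms. Since $X$ and $S$ commute, $S_0\preceq S$. If $H=0$, take $S_1:=S_0$ and $H_1:=0$.

Otherwise $\omega>0$. Let $\Pi$ be the orthogonal projector onto the range of $S_0$, and define

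$$F:=\frac{\tau^2}{\omega}\,\Pi HX^{-1}H\Pi,\qquad S_1:=(S_0-F)_+,\qquad E:=S_0-S_1=F-(S_0-F)_-.$$

By (1), $\|S_1\|\le\|S_0\|$ and $\|E\|^2\le S_0\bullet F\le\tau^2$. The range of $S_1$ lies in that of $S_0$, so $X_1S_1=0$.

Let $Q$ project onto the range of $S_1$, and put $Y:=X^{-1/2}HQ$. Since $Q\Pi=Q$ and $Q(S_0-F)_-=0$,

$$\frac{\tau^2}{\omega}\,Y^TY=QFQ=QEQ.$$

Hence $\|YY^T\|=\|Y^TY\|\le\omega/\tau$, and

$$\|HQ\|^2=X\bullet(YY^T)\le\|X\|\,\omega/\tau.$$

The matrix $H_1:=(I-Q)H(I-Q)$ satisfies $H_1S_1=0$ and $\|H-H_1\|^2\le2\|HQ\|^2$. ∎

At a point $(X,y,S)$ of the trajectory, define a self-adjoint operator $T$ on $\mathcal S_n$ by

$$TH:=\sqrt\mu\,X^{-1/2}HX^{-1/2},\qquad\text{so that}\qquad T^{-1}G=\sqrt\mu\,S^{-1/2}GS^{-1/2}.$$

Then $\|TH\|^2=S\bullet(HX^{-1}H)$ and $\|T^{-1}G\|^2=X\bullet(GS^{-1}G)$. We call the point *$K$-regular* if, for all $H,G\in\mathcal S_n$ and $w\in\Re^m$,

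$$\|H\|\le K\|AH\|+\sqrt K\,\|TH\|,\qquad \|w\|\le K\|A^T[w]+G\|+\sqrt K\,\|T^{-1}G\|.\tag{7}$$

**PROPOSITION 4.2.** *Let $\delta(d)>0$, $0<n\mu\le2\|d\|$, and $R:=3\mathcal C(d)^2$. The point with parameter $\mu$ is $K$-regular, where*

$$K=\frac{72R^3}{\|d\|}\cdot\begin{cases}\mathcal N(d)^3&\text{if } n\mu\le\|d\|/(16\mathcal N(d)^2),\\ n\,\mathcal N(d)^2&\text{otherwise.}\end{cases}$$

*Proof.* Replacing $(d,\mu)$ by $(\lambda d,\lambda\mu)$ replaces $K$ by $K/\lambda$ in (7), so we may assume that $\|d\|=1$. Write $\delta:=\delta(d)\le1$. Proposition 2.1 gives $\|X\|,\|y\|\le R$, and hence $\|S\|\le2R$.

Suppose first that $\sqrt{n\mu}\le\delta/4$. Apply Proposition 4.1 to $H$ with $\tau=\delta/4$. The triple $(X_1,y,S_1)$ satisfies the hypotheses of Proposition 2.2 with $\epsilon=\delta/2$. Case 1 of that proposition forces $\|H_1\|\le(2R/\delta)\|AH_1\|$. Therefore

$$\|H\|\le\frac{2R}\delta\|AH\|+\frac{3R}\delta\|H-H_1\|\le\frac{2R}\delta\|AH\|+\sqrt{\frac{72R^3}{\delta^3}}\;\|TH\|.$$

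Next apply Proposition 4.1 to $G$, with the same $\tau$ and with the roles of $X$ and $S$ exchanged. This gives a new pair $X_1,S_1$ and a matrix $G_1$ with $G_1X_1=0$ and $\|G-G_1\|^2\le(16R/\delta)\|T^{-1}G\|^2$. Case 2 of Proposition 2.2 yields

$$\|w\|\le\frac{2R}\delta\|A^T[w]+G_1\|\le\frac{2R}\delta\|A^T[w]+G\|+\sqrt{\frac{64R^3}{\delta^3}}\;\|T^{-1}G\|.$$

These two estimates imply (7).

Now suppose that $\sqrt{n\mu}>\delta/4$, so that $1/\mu<16n/\delta^2$. The definition of $T$ gives $\|H\|\le R\|TH\|/\sqrt\mu$ and $\|G\|\le2R\|T^{-1}G\|/\sqrt\mu$. Proposition 2.1 gives $\|w\|\le\mathcal C(d)(\|A^T[w]+G\|+\|G\|)$. Since $\mathcal C(d)^2=R/3$, (7) again follows. ∎

**PROPOSITION 4.3.** *Let $d\in\operatorname{Int}(\mathcal F)$ and $\mu>0$. Assume that the point $(X,y,S)$ with parameter $\mu$ is $K$-regular and that $\|X\|,\|y\|\le R$. Then the derivative of $z$ in any direction $(\dot d,\dot\mu)$ satisfies*

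$$\max\{\|\dot X\|,\|\dot y\|\}\le4K(1+R)\|\dot d\|+\sqrt{Kn/\mu}\;|\dot\mu|.$$

*Proof.* Differentiating the linear equations in (2) and the identity $S=\mu X^{-1}$ gives

$$A\dot X=e,\qquad A^T[\dot y]+\dot S=E,\qquad T\dot X+T^{-1}\dot S=\frac{\dot\mu}{\sqrt\mu}\,I.$$

Here $e:=\dot b-\dot AX$ and $E:=\dot C-\dot A^T[y]$ have norms at most $r:=(1+R)\|\dot d\|$. Put $\zeta:=\max\{\|\dot X\|,\|\dot y\|\}$. By linearity, we may treat $\dot d$ and $\dot\mu$ separately.

If $\dot\mu=0$, then

$$\|T\dot X\|^2=\|T^{-1}\dot S\|^2=-\dot X\bullet\dot S=e^T\dot y-E\bullet\dot X\le2r\zeta.$$

Using (7) with $(H,w,G)=(\dot X,\dot y,\dot S)$, we get $\zeta\le Kr+\sqrt{2Kr\zeta}\le2Kr+\zeta/2$. Thus $\zeta\le4Kr$.

If $\dot d=0$, then $\dot X\bullet\dot S=0$, so $\|T\dot X\|^2+\|T^{-1}\dot S\|^2=n\dot\mu^2/\mu$. Now (7) gives $\zeta\le\sqrt{Kn/\mu}\,|\dot\mu|$. ∎

*Proof of Theorem 3.1.* Every $d'$ on the segment from $d$ to $d+\Delta d$ satisfies

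$$\tfrac23\|d\|\le\|d'\|\le\tfrac43\|d\|,\qquad\delta(d')\ge\tfrac23\delta(d),\qquad\rho(d')\ge\tfrac23\rho(d).$$

In particular, $\mathcal C(d')\le2\mathcal C(d)$ and $\mathcal N(d')\le2\mathcal N(d)$. Proposition 4.2 therefore applies to $d'$ at every parameter in $(0,\|d\|/n]$, and gives $K(1+R)\le c\Lambda/\|d\|$.

Let $\mu,\bar\mu>0$. Integrate Proposition 4.3 along the segment at fixed $\mu$, and then from $\mu$ to $\bar\mu$ at fixed data. This proves (3). Zero values of the parameters follow by taking limits.

Finally,

$$\frac{\|d'\|}{16\mathcal N(d')^2}=\frac{\delta(d')^2}{16\|d'\|}\ge\frac{\|d\|}{48\mathcal N(d)^2}.$$

So under the additional hypothesis on $\mu$ and $\bar\mu$, only the first case of Proposition 4.2 occurs. This gives the smaller value of $\Lambda$. ∎

*Proof of Theorem 3.2.* (i) Suppose that $P(d)$ has optimal solutions $X_1\ne X_2$, and put $H:=X_1-X_2$. For small $t>0$, let $X'$ and $X''$ be optimal for the costs $C+tH$ and $C-tH$. Comparing objective values gives $H\bullet X'\le H\bullet X_2$ and $H\bullet X''\ge H\bullet X_1$. Hence $\|X''-X'\|\ge\|H\|$.

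The two perturbed trajectories are bounded as $\mu\downarrow0$ and have only optimal limit points. They are thus at least $\|H\|/2$ apart for all small $\mu$, however small $t$ is. If instead $D(d)$ has optimal solutions $y_1\ne y_2$, use the right-hand sides $b\pm t(y_1-y_2)$ in the same way.

(ii) For small $\eta\ge0$, define $d_\eta$ by

$$AX:=(\operatorname{trace}X,\ X_{12},\ X_{13},\ X_{23})^T,\qquad b:=(1,\eta,\eta,\eta)^T,\qquad C:=\eta\,e_3e_3^T.$$

The operator $A$ is onto, and $X=I/3$ and $S=I$ are strictly feasible for $d_0$. So $\mathcal C(d_\eta)$ stays bounded as $\eta\downarrow0$. Replacing $C$ by zero shows that $\delta(d_\eta)\le\eta$.

We claim that $\delta(d_\eta)\ge\theta\eta$ for a small absolute constant $\theta>0$ and all small $\eta>0$. Otherwise, some $d'\notin\mathcal U$ has $\|d'-d_\eta\|\le\theta\eta$. Take a solution $(X,y,S)$ of $d'$ of norm $O(1)$. Then $X$ has trace $1+O(\eta)$ and off-diagonal entries $\eta(1+O(\theta))$. We exclude both alternatives of Proposition 2.3.

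Suppose that $H$ exists. Matrices in the range of $A^T$ have constant diagonal, so they are at distance at least $\eta/2$ from $C$. Since $\|A^T[y]+S-C\|=O(\theta\eta)$, we have $S\ne0$. A unit vector $v$ in the range of $S$ satisfies $Hv=Xv=0$. The trace and the off-diagonal entries of $H$ are $O(\theta\eta)$, so two of its diagonal entries exceed $1/4$ in absolute value. It follows that $v=\pm e_j+O(\theta\eta)$ for some $j$. Then $\|Xe_j\|=O(\theta\eta)$, which contradicts the size of the off-diagonal entries of $X$.

Suppose that $G$ exists. If $X$ had rank at most one, then $X_{11}=X_{12}X_{13}/X_{23}=O(\eta)$, and likewise for $X_{22}$ and $X_{33}$. This contradicts the value of the trace. So $X$ has rank two, and $G=\pm vv^T$ for a unit vector $v\in\ker X$. As $G$ is within $O(\eta)$ of the range of $A^T$, each $v_i^2$ equals $1/3+O(\eta)$. This gives the contradiction $0=v^TXv=1/3+O(\eta)$.

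The claim follows, and $\mathcal N(d_\eta)$ is of exact order $1/\eta$.

Consider the matrix with off-diagonal entries $\eta$ and diagonal $(1/8,\ 7/8-20\eta^2,\ 20\eta^2)$. It is feasible for small $\eta$, because the Schur complement of its leading $2\times2$ block is $(20-8-8/7+o(1))\eta^2$. So the optimal $X$ for $d_\eta$ has $X_{33}\le20\eta^2$. By uniqueness and symmetry, $X_{11}=X_{22}\ge1/2-10\eta^2$.

Now add $160\eta^3e_1e_1^T$ to $C$. The same feasible matrix has cost $40\eta^3$, so the new optimal solution has $X_{11}\le1/4$. For small $\eta$, it has moved by at least $1/5$. ∎

*Proof of Theorem 3.4.* We view (6) as a proximal point method, as in [13], and combine (4) with the argument of Rockafellar [18].

Let $\mathcal M(X,y):=(2X+A^T[y],\ AX+2y)$. This operator is self-adjoint with spectrum in $[1,3]$, so it defines a norm $\|\cdot\|_{\mathcal M}$. Put

$$h:=z^{k+1}-z^k,\qquad(\Delta C,-\Delta b):=\mathcal Mh,\qquad S^{k+1}:=C-A^T[y^k]+2(X^{k+1}-X^k).$$

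By (6), $(X^{k+1},y^{k+1},S^{k+1})$ is a solution of the instance $(A,b+\Delta b,C+\Delta C)$.

Let $(X^*,y^*,S^*)$ be the solution of $d$, and put $e^k:=z^k-z(d,0)$. Complementarity gives

$$\langle e^{k+1},\mathcal Mh\rangle=(X^{k+1}-X^*)\bullet(S^{k+1}-S^*)\le0.$$

Hence

$$\|e^{k+1}\|_{\mathcal M}^2+\|h\|_{\mathcal M}^2\le\|e^k\|_{\mathcal M}^2.\tag{8}$$

In particular, $\|e^k\|_{\mathcal M}\le\|e^0\|_{\mathcal M}\le3\mathcal C(d)^2$ for all $k$.

Let $\Lambda:=\mathcal C(d)^8\mathcal N(d)^3$. If $\|\mathcal Mh\|\le\delta(d)/3$, then (4) gives $\|e^{k+1}\|_{\mathcal M}\le c\Lambda\|h\|_{\mathcal M}$. Otherwise $\|h\|_{\mathcal M}\ge1/(c\,\mathcal N(d))$, and the same inequality follows from $\|e^{k+1}\|_{\mathcal M}\le3\mathcal C(d)^2$. By (8), each iteration divides $\|e^k\|^2_{\mathcal M}$ by at least $1+(c\Lambda)^{-2}$, and the theorem follows. ∎

## 5. Proof of bounds for random data instances.

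Throughout this section $m/\bar n\to\gamma\in(0,1)$, the operator $A$ is as in (5), and $L:=\ker A$. Constants $c$ may depend on $\gamma$ and on a bound $M$ introduced below, but not on $n$ or $\epsilon$. An event is *overwhelming* if its probability is at least $1-e^{-an^2}$ for some $a>0$ and all large $n$. In each use, $a$ depends only on $\gamma$ and the other fixed parameters.

The subspace $L^\perp$ is also uniformly distributed. So every result about $L$ applies to $L^\perp$, with $1-\gamma$ in place of $\gamma$.

Let $W$ be distributed as $A_1$. For a set $\Omega$ of matrices of unit norm, let $\operatorname{wid}(\Omega):=\mathbb E\sup_{Z\in\Omega}W\bullet Z$. We use four known facts.

**(F1)** [4] The empirical eigenvalue distribution of $\sqrt n\,W$ converges in probability to the semicircle law $\sigma$ on $[-2,2]$. Also, $\sqrt n\|W\|_\infty\to2$ in probability and in mean.

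**(F2)** [9] With overwhelming probability, the $m$ singular values of $A$ lie in $[s_0,3]$, where $s_0:=(1-\sqrt\gamma)/2$.

**(F3)** [20] For $0<\epsilon\le1$, the orthogonal projectors of rank $r$ in $\Re^n$ have an $\epsilon$-net in the spectral norm with at most $(c/\epsilon)^{r(n-r)}$ elements.

**(F4)** Let $\nu>0$, and let the deterministic sets $\Omega_n$ satisfy $\limsup\operatorname{wid}(\Omega_n)\le\sqrt\gamma-\nu$. Then, with overwhelming probability, $\operatorname{dist}(Z,L)>\nu/4$ for every $Z\in\Omega_n$.

Fact (F4) follows from Gordon's escape theorem [12]. That theorem says that $L$ misses a closed set $\Omega$ of unit vectors with probability at least $1-3.5e^{-t^2/18}$, provided that $t:=\sqrt m-1-\sqrt{\bar n}\operatorname{wid}(\Omega)>0$. Apply it to the unit vectors within distance $\nu/2$ of $\Omega_n$, whose width exceeds that of $\Omega_n$ by at most $\nu/2$.

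We begin with a standard consequence of these facts.

**PROPOSITION 5.1.** *There is $\rho_0\in(0,1)$, depending only on $\gamma$, such that with overwhelming probability $B(d,\rho_0)\subset\mathcal F$, and every $d'\in B(d,\rho_0)$ satisfies*

$$\|H\|\le c\Bigl(\|A'H\|+\frac{\|H\|_1}{\sqrt n}\Bigr),\qquad\|w\|\le c\Bigl(\|A'^T[w]+G\|+\frac{\|G\|_1}{\sqrt n}\Bigr)\tag{9}$$

*for all $H,G\in\mathcal S_n$ and $w\in\Re^m$.*

*Proof.* By (F1), the matrices with $\|Z\|=1$ and $\|Z\|_1\le\sqrt{\gamma n}/6$ form a set of width at most $\sqrt\gamma/2$ for large $n$. So (F4) gives

$$\|Z\|\le c\bigl(\operatorname{dist}(Z,L)+\|Z\|_1/\sqrt n\bigr)\quad\text{for all }Z,$$

and the same holds for $L^\perp$. We also have $\operatorname{dist}(G,L^\perp)\le\|A^T[w]+G\|$. By (F2), $\operatorname{dist}(H,L)\le\|AH\|/s_0$ and $s_0\|w\|\le\|A^T[w]+G\|+\|G\|$. This proves (9) for $A'=A$. After doubling $c$, it holds on $B(d,\rho_0)$ for small $\rho_0$.

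Suppose that $D(d')$ is infeasible. By separation, some $X\succeq0$ of unit norm has $A'X=0$ and $C'\bullet X\le0$. Then $\|X\|_1/\sqrt n=J\bullet X\le\rho_0$, and (9) gives $1\le c\rho_0$.

Suppose that $P(d')$ is infeasible. Then some unit vector $w$ has $A'^T[w]\succeq0$ and $b'^Tw\le0$. For $G:=-A'^T[w]$, we get $\|G\|_1/\sqrt n=w^TA'J\le2\rho_0$, and (9) gives $1\le2c\rho_0$. Both cases are impossible for small $\rho_0$. ∎

Fix $M\ge1$. We call $(X,S)$ an *$\epsilon$-solution for $L$* if $X,S\succeq0$, $XS=0$, $\|X\|,\|S\|\le M$, and

$$\operatorname{dist}(X-J,L)\le\epsilon,\qquad\operatorname{dist}(S-J,L^\perp)\le\epsilon.$$

In that case $(S,X)$ is an $\epsilon$-solution for $L^\perp$.

If $\ker S$ has dimension $r$, the matrices $H$ with $HS=0$ form a space of dimension $\bar r:=r(r+1)/2$. The next proposition keeps $\bar r$ below $m$ by a fixed fraction of $\bar n$. The idea of locating an optimizer by applying Gordon's comparison to a restricted set is familiar from high-dimensional statistics; see [21].

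**PROPOSITION 5.2.** *There are $\xi\in(0,\sqrt\gamma)$, $p\in(0,1)$, and $\epsilon>0$, depending only on $\gamma$ and $M$, such that with overwhelming probability every $\epsilon$-solution for $L$ has $\dim\ker S<\xi n$ and $\|S-J\|\ge p/2$.*

*Proof. Step 1: Constants.* The function $s\mapsto\int x(x+s)_+\,d\sigma(x)$ is continuous, and it equals $0$ at $s=-2$ and $1$ at $s=2$. Choose $s\in(-2,2)$ at which it equals $\gamma$. Put $\xi_0:=\sigma([-s,2])\in(0,1)$.

The principal value of $\int(x-u)^{-1}d\sigma(u)$ is $x/2$ on $(-2,2)$. Therefore

$$\gamma=\iint\frac{(x+s)_+-(u+s)_+}{x-u}\,d\sigma(x)\,d\sigma(u).$$

The integrand is nonnegative. It equals $1$ when both variables exceed $-s$, and it is positive when exactly one does. Hence $\gamma>\xi_0^2$. Fix $\xi\in(\xi_0,\sqrt\gamma)$.

Let $a_\pm:=\int(x+s)_\pm\,d\sigma>0$ and $g:=\sqrt{a_+a_-}$. Define

$$\alpha:=a_++g,\qquad\beta:=a_-+g,\qquad p:=a_+/\alpha,\qquad q:=a_-/\beta.$$

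Then $\alpha-\beta=s$, $p+q=1$, and $\beta p=\alpha q=g$.

*Step 2: A decomposition of $W$.* Put

$$P:=(W+sJ)_+,\qquad Q:=(W+sJ)_-,\qquad U:=P-\alpha J,\qquad V:=Q-\beta J,$$

so that $W=U-V$. By (F1), the following limits hold in probability: $J\bullet P\to a_+$, $J\bullet Q\to a_-$, $W\bullet U\to\gamma$, and $\|W\|\to1$. It follows that $U\bullet V\to\alpha\beta(1-p-q)=0$, and so

$$J\bullet U\to-g,\qquad J\bullet V\to-g,\qquad\|U\|^2\to\gamma,\qquad\|V\|^2\to1-\gamma.$$

For $X,S\succeq0$ we have $Q\bullet X\ge0$ and $P\bullet S\ge0$. Consequently,

$$W\bullet(X-J)\le U\bullet(X-J)+\beta(J\bullet X-p)+o(1),\tag{10}$$

$$-W\bullet(S-J)\le V\bullet(S-J)+\alpha(J\bullet S-q)+o(1).\tag{11}$$

Here and below, $o(1)$ tends to zero in probability and does not depend on $X$ or $S$. A supremum of $\pm W\bullet Z$ over unit matrices is bounded in absolute value by $\|W\|$, and $\mathbb E\|W\|^2=1$. Upper bounds in probability for such suprema therefore give asymptotic upper bounds on widths.

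*Step 3: Objective values.* Let $0<\theta\le p/4$. Consider the matrices $X\succeq0$ with $\|X\|\le M$ and $J\bullet X\le p-\theta$. They satisfy $q\le\|X-J\|\le M+1$. By (10), their directions $(X-J)/\|X-J\|$ form a set of asymptotic width at most $\sqrt\gamma-\beta\theta/(M+1)$.

By (F4), if $\epsilon$ is small in terms of $\theta$, then with overwhelming probability every $\epsilon$-solution has $J\bullet X>p-\theta$. The same argument with (11) and $L^\perp$ gives $J\bullet S>q-\theta$. Splitting an inner product along $L$ and $L^\perp$, we also find that

$$|1-J\bullet X-J\bullet S|=|(X-J)\bullet(S-J)|\le2(M+1)\epsilon.$$

For small $\epsilon$, we conclude that

$$|J\bullet S-q|\le2\theta,\qquad\text{and hence}\qquad\|S-J\|\ge1-J\bullet S\ge p/2.\tag{12}$$

*Step 4: Rank.* The fraction of zero eigenvalues of $Q$ tends to $\xi_0<\xi$. By (F1) and the Eckart–Young theorem, the distance from $Q$ to the matrices of nullity at least $\xi n$ converges in probability to some $\kappa>0$.

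Consider any $S\succeq0$ that satisfies (12) and has nullity at least $\xi n$. Write $V=\lambda(S-J)+E$, with $E$ orthogonal to $S-J$. With probability tending to one, $\|V\|\le1$, and then $|\lambda|\le2/p$. Taking the inner product with $J$ and using $g=\beta p$ gives

$$p\,|\lambda-\beta|\le\|E\|+4\theta/p+o(1).$$

Since $Q-\lambda S=E+(\beta-\lambda)J$, it follows that

$$\kappa\le2\|E\|/p+4\theta/p^2+o(1).$$

If $\theta\le\kappa p^2/8$, then $\|E\|\ge\kappa p/4-o(1)$. Thus

$$\frac{V\bullet(S-J)}{\|S-J\|}\le\sqrt{\|V\|^2-\|E\|^2}\le\sqrt{1-\gamma}-\frac{\kappa^2p^2}{32}+o(1).$$

By (11) and (12), the directions $(S-J)/\|S-J\|$ of all such $S$ form a set of asymptotic width at most

$$\sqrt{1-\gamma}-\frac{\kappa^2p^2}{32}+\frac{4\alpha\theta}p.$$

Fix $\theta$ so small that this is less than $\sqrt{1-\gamma}$. By (F4) applied to $L^\perp$, with overwhelming probability none of these $S$ belongs to an $\epsilon$-solution once $\epsilon$ is small. Together with Step 3, this proves the proposition. ∎

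**PROPOSITION 5.3.** *There is $\epsilon>0$, depending only on $\gamma$ and $M$, for which the following holds with overwhelming probability. No $\epsilon$-solution $(X,S)$ for $L$ admits a matrix $H\in\mathcal S_n$ with $\|H\|=1$, $HS=0$, and $\operatorname{dist}(H,L)\le\epsilon$.*

*Proof.* For $1\le r<\xi n$, let $\mathcal T_r$ be the deterministic set of triples $(X,H,S)$ with the following properties:

- $\|X\|,\|S\|\le M$, $\|H\|=1$, and $\|S-J\|\ge p/2$.
- For some $r$-dimensional subspace $\mathcal B\subset\Re^n$, the ranges of $X$ and $H$ lie in $\mathcal B$, and the range of $S$ lies in $\mathcal B^\perp$.

On the event of Proposition 5.2, and for small $\epsilon$, any triple violating the statement belongs to some $\mathcal T_r$, with $\mathcal B=\ker S$.

We first construct a net. If $X=\Pi X\Pi$ for an orthogonal projector $\Pi$, then $\|X-\Pi'X\Pi'\|\le2\|\Pi-\Pi'\|_\infty\|X\|$ for every orthogonal projector $\Pi'$. So we may combine (F3) with Euclidean nets in three balls, of dimensions $\bar r$, $\bar r$, and $(n-r)(n-r+1)/2$. These dimensions and $r(n-r)$ add up to $\bar n+\bar r$. Hence $\mathcal T_r$ contains an $\epsilon$-net with at most

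$$c^{\bar n}\epsilon^{-\bar n-\bar r}\tag{13}$$

elements. A violating triple yields a point of the net for which

$$\operatorname{dist}(X-J,L),\quad\operatorname{dist}(H,L),\quad\operatorname{dist}(S-J,L^\perp)\ \le\ 2\epsilon.\tag{14}$$

Fix a point of the net. We bound the probability that (14) and the event in (F2) both occur.

For every $\lambda$, the compression of $X-J-\lambda H$ to $\mathcal B^\perp$ equals that of $-J$, which has norm at least $\sqrt{1-\xi}$. So Gram–Schmidt applied to $H$ and $X-J$ produces orthonormal matrices $E_1,E_2$ with bounded coefficients. By (14) and (F2),

$$\|AE_1\|\le c\epsilon,\qquad\|AE_2\|\le c\epsilon.\tag{15}$$

For $\epsilon\le p/8$, there is also a vector $y$ with $\|A^T[y]-(S-J)\|\le2\epsilon$ and $p/12\le\|y\|\le(M+1)/s_0$. Replace it by a nearby point of a fixed $\epsilon$-net of this annulus, having at most $(c/\epsilon)^m$ elements. Then

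$$\|A^T[y]-(S-J)\|\le5\epsilon.\tag{16}$$

For fixed $y$, consider $AE_1$, $AE_2$, and the component of $A^T[y]$ orthogonal to $E_1$ and $E_2$. These are independent Gaussian vectors of dimensions $m$, $m$, and $\bar n-2$. Their coordinates are independent, with variances at least $1/(c\bar n)$.

A vector of $k$ independent $N(0,v)$ coordinates falls in a given ball of radius $t$ with probability at most $(et^2/(kv))^{k/2}$. This follows by multiplying the maximum density by the volume of the ball. So (15) and (16) hold together with probability at most $(c\epsilon)^{2m+\bar n-2}$.

Summing over $y$ and over the net (13), we obtain the bound

$$c^{\bar n}\,\epsilon^{(2m+\bar n-2)-m-(\bar n+\bar r)}=c^{\bar n}\,\epsilon^{\,m-\bar r-2}.$$

For large $n$, we have $m-\bar r-2\ge(\gamma-\xi^2)\bar n/2$. The constant $c$ does not depend on $\epsilon$, so a sufficiently small fixed $\epsilon$ makes the bound at most $e^{-\bar n}$. A sum over $r$ completes the proof. ∎

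*Proof of Theorem 3.3.* We work on the events of (F2) and Proposition 5.1. There $1\le\|d\|\le3$, and $\mathcal C(d')\le8/\rho_0$ for all $d'\in B(d,\rho_0/2)$. By Proposition 2.1, each such $d'$ has a solution with $\|X\|,\|y\|,\|S\|\le M$, where $M$ is a deterministic constant depending only on $\gamma$. With this $M$, impose the conclusion of Proposition 5.3 for both $L$ and $L^\perp$, with a common $\epsilon$. The intersection of all these events is overwhelming.

(i) Put $\epsilon_0:=\min\{\rho_0/2,\ s_0/2,\ s_0\epsilon/(M+1)\}$, and let $d'\in B(d,\epsilon_0)$. Its bounded solution satisfies

$$\|A(X-J)\|\le(M+1)\epsilon_0,\qquad\|A^T[y]+S-J\|\le(M+1)\epsilon_0.$$

So $(X,S)$ is an $\epsilon$-solution for $L$.

If $d'\notin\mathcal U$, Proposition 2.3 provides $H$ or $G$. In the first case, $HS=0$ and $\operatorname{dist}(H,L)\le\epsilon_0/s_0\le\epsilon$. This contradicts Proposition 5.3 for $L$. In the second case, $GX=0$ and $G=A'^T[w]$ with $\|w\|\le2/s_0$, so that $\operatorname{dist}(G,L^\perp)\le2\epsilon_0/s_0\le\epsilon$. This contradicts Proposition 5.3 for $L^\perp$. Hence $\delta(d)\ge\epsilon_0$ and $\mathcal N(d)\le3/\epsilon_0$.

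(ii) Let $d'\in B(d,\epsilon_0/2)$ and $0<\mu\le1/n$. Then $1/2\le\|d'\|\le4$ and $\mathcal N(d')\le8/\epsilon_0$. By Proposition 2.1, the point $(X,y,S)$ with parameter $\mu$ has norm at most $c$. We claim that it is $c$-regular.

If $n\mu\le\|d'\|/(16\mathcal N(d')^2)$, the claim is the first case of Proposition 4.2. Otherwise $n\mu\ge1/c$. Hölder's inequality for Schatten norms, with exponents $4,2,4$, then gives

$$\frac{\|H\|_1}{\sqrt n}\le\frac{\|X\|\,\|TH\|}{\sqrt{n\mu}}\le c\|TH\|,\qquad\frac{\|G\|_1}{\sqrt n}\le\frac{\|S\|\,\|T^{-1}G\|}{\sqrt{n\mu}}\le c\|T^{-1}G\|.$$

Substituting these bounds in (9) yields (7) with $K=c$, which proves the claim.

Integrating Proposition 4.3 as in the proof of Theorem 3.1, and taking limits for zero values of the parameters, gives (ii). ∎
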